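# Hypernetworks Are Modular in Every Task Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypernetwork maps a task $I$ continuously to the weights of a primary network, which should then compute a function $y_I$. It is *modular* if the primary network can be about as small as networks fitted to the tasks one at a time. We determine, up to logarithmic factors, how much larger it has to be. Suppose that each task is a Lipschitz function on a fixed cube and lies within $\epsilon$ of some network with $N$ bounded parameters and $L$ layers. We prove that one ReLU primary network with $\tilde O(NL)$ parameters attains uniform error $\epsilon+\delta$ on all tasks. The bound is polylogarithmic in $1/\delta$ and does not depend on the dimension of $I$. We also show that $\Omega(NL)$ parameters can be necessary, even if the error may grow by any constant factor. The upper bound comes from a general theorem on approximation: with the same increase in size, the best approximation of every Lipschitz function by neural networks can be matched, up to $\delta$, by a continuous choice of parameters.

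## 1 Introduction

Many models take two inputs, a query $x$ and a task $I$, and approximate a target $y(x,I)=y_I(x)$. A hypernetwork [13] has the form $g(x;f(I))$: a large network $f$ reads the task and outputs the weights of a small primary network $g$.

Galanti and Wolf [12] proposed to explain the success of this design by *modularity*. Imagine fitting a separate network to each $y_I$. The hypernetwork is modular if, with $f$ as large as needed, $g$ is no more complex than the largest of these separate fits. Their theorem gives a primary network of size $O(\epsilon^{-m_1/r})$ for $r$-smooth tasks in $m_1$ variables. This matches a rate for the whole Sobolev ball. It does not show that the tasks at hand, which may have far smaller networks, admit a comparably small primary network.

The obstacle is that $f$ is continuous, whereas the best weights for nearby tasks may be unrelated. If $I$ has dimension $m_2$, a partition of unity can blend $m_2+1$ copies of the separately fitted network. However, $I$ is often an image or a data set. In the colorization experiment of [12], it has 1024 coordinates and the entire primary network has 450 parameters. The question is whether modularity survives when the task dimension is unrestricted.

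**Contributions** **(i)** Thm. 1 gives a continuous parameter selector that competes, on each Lipschitz target, with all networks of size $N$, depth $L$ and bounded weights. It uses $\tilde O(NL)$ parameters. **(ii)** Thm. 2 extends this to any model that can be evaluated in time $t$, using $\tilde O(t)$ parameters. **(iii)** Thms. 3–4 show that the worst-case size of the primary network is $\tilde\Theta(NL)$. Hence hypernetworks are modular up to logarithms relative to networks of polylogarithmic depth, and they are not modular relative to very deep networks with real weights. **(iv)** Thm. 5 retains the original depth, activation and weight bound, at a quadratic cost.

**Related Work** DeVore, Howard and Micchelli [9] proved lower bounds for approximation with continuously selected parameters. On Sobolev balls, the corresponding upper bound is classical [18]. Yarotsky [22] showed that very deep networks beat it with discontinuous selection. Our lower bound adapts his comparison, using bit extraction [2] and the antipodal argument of [9]. Sharp rates are also known when the weights are affine in a latent vector [24]. These results concern the worst case over a smoothness class.

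For individual targets, Kainen, Kůrková and Vogt [14] proved obstructions to continuous best and near-best approximation within a fixed model. The near-best selector of [12] assumes that best approximations are unique, which can fail (Sec. 2.1). Cohen, DeVore, Petrova and Wojtaszczyk [8] showed that a compact subset of Hilbert space covered by $2^n$ balls of radius $\epsilon$ has a Lipschitz encoding with $26n$ parameters and error $3\epsilon$. Their decoder is an abstract Lipschitz extension, with no bound on its size as a network. We use their argument inside Lem. 4.

Covers of low multiplicity also appear in learning theory as list replicability [4, 7], where logarithmic-product bounds for finite classes were recently given [23]. Lem. 4 is a tool of this kind, and we do not optimize its exponent. We also borrow the stability of entropy regularization [5], boosting [11], shifted cubical covers [19], the stack encoding of Siegelmann and Sontag [21], and the use of medians to repair quantization errors [17]. The step that makes the size nearly linear is Lem. 6, which moves continuously among $k+1$ models while evaluating only one.

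## 2 Problem Setup

Let $\mathcal X=[-1,1]^{m_1}$ and $\mathcal I=[-1,1]^{m_2}$. A target is a continuous function $y:\mathcal X\times\mathcal I\to\mathbb R$, and its tasks are the functions $y_I=y(\cdot,I)$. A hypernetwork consists of an architecture $g(\cdot;\theta)$ with $\theta\in\mathbb R^{N_g}$ and a network $f:\mathcal I\to\mathbb R^{N_g}$. As in [12], modularity concerns $N_g$ and leaves the size of $f$ free.

### 2.1 Terminology and Notations

A network of depth $L$ is a function
$$W^L\sigma(W^{L-1}\cdots\sigma(W^1x+b^1)\cdots+b^{L-1}).$$
Its size counts all entries of the matrices and biases, including zeros. For $B\ge2$, the class $\mathcal U_\sigma(N,L,B)$ consists of all networks on $\mathcal X$ with size at most $N$, depth at most $L$ and parameters in $[-B,B]$. Its members may have different architectures. We write $\operatorname{dist}(y,\mathcal U)=\inf_{u\in\mathcal U}\|u-y\|_\infty$.

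Let $\mathbb Y$ be the set of functions $y:\mathcal X\to[-1,1]$ with $|y(x)-y(x')|\le\|x-x'\|_\infty$. It is compact in the uniform norm. The Sobolev ball $\mathcal W_{r,n}$ consists of the $C^r$ functions on $[-1,1]^n$ with $\sum_{|\mathbf k|\le r}\|D^{\mathbf k}y\|_\infty\le1$. For $r\ge1$, every task of a target in $\mathcal W_{r,m_1+m_2}$ lies in $\mathbb Y$.

The *pseudo-dimension* of $\mathcal U$ is the VC dimension of the sets $\{(x,\beta):u(x)>\beta\}$, $u\in\mathcal U$. We write $z_+=\max\{z,0\}$ and $\operatorname{sat}(z)=z_+-(z-1)_+$. The set of distributions on a finite set $\Omega$ is $\Delta(\Omega)$, and $\Delta_k=\Delta(\{0,\dots,k\})$. The symbol $\tilde O$ hides powers of $m_1$ and of logarithms.

Throughout, $\delta\in(0,1)$, and $b$ is the least integer with $\eta:=2^{1-b}\le\delta/10$. We put
$$\ell=m_1\log_2(2/\delta),\qquad \Gamma=\{-1+j\eta:0\le j<2^b\},\qquad G=\Gamma^{m_1}.$$
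The maximum norm on $G$ is $\|\cdot\|_G$. Points of $\Gamma$ are written as $b$-bit strings, and points of $G$ as $bm_1$-bit strings. The *address* of $x\in G$ is its string read as an integer in $\{0,\dots,|G|-1\}$. Note that $bm_1=O(\ell)$.

**Definition 1 (Programs).** Fix a multitape Turing machine $M$. A binary string $\pi$ of length at most $t$ is a *$t$-program* for $u:G\to\Gamma$ if, for every $x\in G$, the machine outputs $u(x)$ on input $(\pi,x)$ within $t$ steps. The set of functions that have a $t$-program is $\mathcal P_t$.

**Assumptions** We need one condition on the activation of the separately fitted networks.

**Definition 2 (Efficient activation).** An activation $\sigma$ is *efficient* if it is 1-Lipschitz, $|\sigma(0)|\le1$, and a multitape Turing machine computes $\sigma(z)$ to accuracy $2^{-p}$ in time $p\log^{O(1)}p$ whenever $z$ has at most $p$ binary digits on each side of the point.

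ReLU is efficient, and so are $\tanh$ and the logistic function [6].

We do not use Assumptions 1–2 of [12]. The first, uniqueness of best approximations, already fails for one ReLU neuron. For $c>0$, every monotone function is at distance at least $c$ from $c\cos(3\pi x/2)$ on $[-1,1]$, and both $0$ and $-c(x-2/3)_+$ attain this distance.

## 3 Degrees of Continuous Approximation

Our main result compares a continuous selector with the best network for each individual target.

**Theorem 1.** *Let $\sigma$ be efficient and $\mathcal U=\mathcal U_\sigma(N,L,B)$, with $N\ge\max\{L,m_1\}$. There are a ReLU architecture $g$ of width $O(m_1)$ and size*
$$N_g\le C\,NL\,m_1^6\log_2^C(NB/\delta)$$
*and a continuous map $S:\mathbb Y\to\mathbb R^{N_g}$ such that*
$$\|g(\cdot;S(y))-y\|_\infty\le\operatorname{dist}(y,\mathcal U)+\delta\qquad\text{for all }y\in\mathbb Y.$$
*The constant $C$ depends only on $\sigma$. Only the biases in $S(y)$ depend on $y$.*

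The factor in front of the distance is one. Moreover, no knowledge of the structure of the targets is needed. Consider any approximation rate, on any subset of $\mathbb Y$, that is attained with polylogarithmic depth and polynomially bounded weights. By Thm. 1, ReLU networks with continuously selected parameters attain it too, up to logarithms and powers of $m_1$.

Thm. 1 follows from a statement in which the competitors are arbitrary programs.

**Theorem 2.** *Fix $M$, and let $t\ge bm_1$ with $\mathcal P_t\ne\emptyset$. There are a ReLU architecture $g$ of width $O(m_1)$ and depth $O(t\ell^4)$ and a continuous map $S:\mathbb Y\to\mathbb R^{N_g}$ such that*
$$\|g(\cdot;S(y))-y\|_\infty\le\min_{u\in\mathcal P_t}\|u-y\|_G+4\eta\qquad\text{for all }y\in\mathbb Y.$$
*The constants depend only on $M$. Only the biases depend on $y$.*

For example, a network of size $N$ that is evaluated with words of logarithmic length has a program with $t=\tilde O(N)$, whatever its depth. The factor $L$ in Thm. 1 is the numerical precision that a depth-$L$ network with real weights can exploit.

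**Proof sketch of Thm. 2** There are three steps. Complete proofs of all the theorems are in the appendix.

**(i)** We map $\mathbb Y$ continuously to $\mathbb R^k$, with $k=O(t\ell^4)$, so that all targets in a fiber are served by one median of $O(\ell)$ programs. From here on, $k$ replaces the task dimension.

**(ii)** A cover of $\mathbb R^k$ gives $k+1$ real registers and weights $\lambda_0,\dots,\lambda_k$, all continuous in the target. Whenever $\lambda_i>0$, register $i$ encodes a good program.

**(iii)** Averaging the outputs of these programs would cost about $kt$, which is quadratic. Instead, we divide the *inputs* among them: program $i$ answers on an interval of addresses whose length is proportional to $\lambda_i$. Each input then requires one evaluation. At most $k$ addresses are too close to an endpoint to be routed reliably. We store the target's values at those addresses directly, and these values can be updated continuously as the endpoints move. The cost drops to about $k+t$.

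## 4 Expressivity of Hypernetworks

### 4.1 Comparing the primary network with separate fits

**Theorem 3 (Modularity of Hypernetworks).** *Let $\mathcal U$ and $g$ be as in Thm. 1. For every $m_2$ and every continuous target $y$ whose tasks lie in $\mathbb Y$, there is a ReLU network $f$ such that*
$$\|g(\cdot;f(I))-y_I\|_\infty\le\operatorname{dist}(y_I,\mathcal U)+2\delta\qquad\text{for all }I\in\mathcal I.$$

The same architecture $g$ serves all targets and all task dimensions. It suffices for $f$ to generate the biases, so modularity does not require task-dependent weight matrices. This does not conflict with the lower bounds for embedding methods in [12], where the task enters only the first layer and the spectral complexity is bounded.

The next theorem shows that the product $NL$ cannot be improved.

**Theorem 4.** *For all integers $r,K\ge1$ there is a constant $C$ with the following property. Let $L\ge C$ and $N\ge C(L+m_1)$. Then there are $m_2\ge NL/C$, $\epsilon\ge N^{-C}$ and $y\in\mathcal W_{r,m_1+m_2}$ such that:*

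1. *$\operatorname{dist}(y_I,\mathcal U_{\mathrm{ReLU}}(N,L,N^2))\le\epsilon$ for every $I$;*
2. *every parametric family $g$ with $N_g<m_2$ and every continuous $f$ satisfy $\sup_I\|g(\cdot;f(I))-y_I\|_\infty\ge K\epsilon$.*

For these targets, Thm. 3 gives error $3\epsilon$ with $NL(m_1\log N)^{O(1)}$ parameters. Thus, for fixed $m_1$, the worst-case ratio between the primary network and the separate fits is $L$, up to logarithms.

### 4.2 Keeping the original architecture

The primary network of Thm. 1 is deep, and some of its biases carry many digits. The following result avoids both features.

**Theorem 5.** *Let $\mathcal U=\{u(\cdot;\theta):\theta\in\Theta\}\subset C(\mathcal X)$ have pseudo-dimension at most $v$, where $v\ge1$ and $\Theta\subset\mathbb R^N$ is convex and contains $0$. For some $k=O(v\ell^4)$, there are continuous maps $\lambda:\mathbb Y\to\Delta_k$ and $\theta_0,\dots,\theta_k:\mathbb Y\to\Theta$ such that*
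$$\Big\|\sum_{i=0}^k\lambda_i(y)\,u(\cdot;\theta_i(y))-y\Big\|_\infty\le3\operatorname{dist}(y,\mathcal U)+\delta\qquad\text{for all }y\in\mathbb Y.$$

For a ReLU architecture, $v=O(NL\log N)$ even with unbounded weights [1]. Hence $\tilde O(NL)$ parallel copies of it form a primary network for task spaces of every dimension.

## 5 Conclusions

A continuous weight generator can match separately fitted networks on every task, at a cost that does not depend on the task dimension. Up to logarithms, the worst-case cost is a factor equal to the depth of those networks.

These are statements about parameter counts. We do not bound the size of $f$ or show that training finds it. We leave open whether nearly linear size can be combined with the small depth and low precision of Thm. 5.

## References

[1] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

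[2] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[3] Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.

[4] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236.

[5] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[6] R. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM*, 1976.

[7] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

[8] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. arXiv:2009.09907.

[9] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[10] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

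[11] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[12] T. Galanti, L. Wolf. On the modularity of hypernetworks. *NeurIPS*, 2020.

[13] D. Ha, A. Dai, Q. Le. HyperNetworks. *ICLR*, 2017.

[14] P. Kainen, V. Kůrková, A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 1999; Continuity of approximation by neural networks in $L_p$ spaces. *Ann. Oper. Res.*, 2001.

[15] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[16] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.

[17] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.

[18] H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 1996.

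[19] P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. AMS*, 1965.

[20] A. Schönhage, V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 1971.

[21] H. Siegelmann, E. Sontag. On the computational power of neural nets. *JCSS*, 1995.

[22] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

[23] G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408.

[24] S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157.

## A Preliminaries

### A.1 Cited Results

- **Sampling** [16]. Let $\mathcal A\subset2^\Omega$ have VC dimension at most $v$, where $v\ge1$, and let $0<\zeta<1$. For some $s=O(v/\zeta^2)$, every distribution on $\Omega$ agrees within $\zeta$, on all sets in $\mathcal A$, with the empirical distribution of some $s$ points.
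- **Johnson–Lindenstrauss** [10]. Any $n\ge2$ points of a Euclidean space can be mapped to $\mathbb R^{O(\log n)}$ so that every distance is multiplied by a factor in $[1/2,1]$.
- **Kirszbraun** [3]. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Borsuk–Ulam.** A continuous map $\partial[-1,1]^n\to\mathbb R^{n'}$ with $n'<n$ takes equal values at some pair $\pm I$.

Minima, maxima, absolute values and $\operatorname{sat}$ are computed exactly by ReLU networks of constant size. A real number is carried through a layer as $z_+-(-z)_+$. We use these facts without further mention.

### A.2 Lemmas

**Lemma 1.** *Let $Y$ be a compact metric space and $\Phi:Y\to\mathbb R^k$ a continuous map. Let $(V_h)$ be open subsets of $Y$ such that every fiber of $\Phi$ lies in one of them. Give each $h$ a label $\langle h\rangle$ in a convex subset $\Theta\ni0$ of a Euclidean space. Then there are continuous maps $\lambda:Y\to\Delta_k$ and $c_0,\dots,c_k:Y\to\Theta$ such that, whenever $\lambda_i(y)>0$, we have $c_i(y)=\langle h\rangle$ for some $h$ with $y\in V_h$.*

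*Proof.* The open sets $O_h=\mathbb R^k\setminus\Phi(Y\setminus V_h)$ cover the compact set $\Phi(Y)$, and $\Phi^{-1}(O_h)\subset V_h$. By the Lebesgue number lemma, after rescaling $\Phi$ every unit cube $Q$ that meets $\Phi(Y)$ lies in some $O_{h(Q)}$.

For $i=0,\dots,k$, consider the open unit cubes with vertices in $\mathbb Z^k+\frac{i}{k+1}(1,\dots,1)$. Let $\rho_i(z)$ be the distance from $z$ to their walls, and put $\rho=1/(3k+3)$. Each coordinate of $z$ is within $\rho$ of $\mathbb Z+\frac i{k+1}$ for at most one $i$. Hence $\rho_i(z)>\rho$ for some $i$.

Take $\lambda_i(z)$ proportional to $(\rho_i(z)-\rho)_+$. On each cube $Q$ of grid $i$ that meets $\Phi(Y)$, put
$$c_i(z)=\min\{1,\rho_i(z)/\rho\}\,\langle h(Q)\rangle,$$
and put $c_i=0$ elsewhere. These maps are continuous. Their compositions with $\Phi$ have the required property. ∎

For a binary string $\pi=\pi_1\pi_2\cdots\pi_j$, define $\langle\pi\rangle=\sum_i(2\pi_i+1)4^{-i}\in[0,1)$. The next lemma is the simulation of [21].

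**Lemma 2.** *Fix $M$ and let $t\ge bm_1$. There is a ReLU network $\operatorname{Run}:\mathbb R^2\to[-1,1]$ of width $O(1)$ and depth $O(t)$ such that $\operatorname{Run}(\langle\pi\rangle,\langle x\rangle)=u(x)$ whenever $x\in G$ and $\pi$ is a $t$-program for $u$.*

*Proof.* Replace each tape by two stacks. This gives a machine with $O(1)$ binary stacks that runs for $O(t)$ steps. We may assume that it never pops an empty stack, leaves its output on a designated stack, and idles after halting.

Store a stack $\pi$, top first, as $z=\langle\pi\rangle$. It is nonempty exactly when $\operatorname{sat}(4z)=1$, and its top is then $\beta=\operatorname{sat}(4z-2)$. Idling, pushing $0$, pushing $1$ and popping give, respectively,
$$z_1=z,\qquad z_2=(z+1)/4,\qquad z_3=(z+3)/4,\qquad z_4=4z-2\beta-1.$$
The next control state and the indicators $\chi_j$ of the chosen operation are Boolean functions of $O(1)$ bits, so a network of constant size computes them. Every $z_j$ is at most $1$, and the chosen one is nonnegative. The new stack is therefore $\sum_j(z_j+\chi_j-1)_+$.

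Repeat this block $O(t)$ times. Then pop the $b$ output bits, accumulate the point of $\Gamma$ that they represent, and clip the result to $[-1,1]$. ∎

**Lemma 3.** *Let $\sigma$ be efficient, $N\ge m_1$, and $p=\lceil L\log_2(4NB)\rceil+b+1$. There is a machine $M$, depending only on $\sigma$, with the following property for some $t=O(Np\log^{O(1)}p)$. Every $u\in\mathcal U_\sigma(N,L,B)$, clipped to $[-1,1]$, is within $2\eta$ on $G$ of a member of $\mathcal P_t$.*

*Proof.* Put $A=4NB$. By induction, the values in layer $i$, before and after activation, have magnitude at most $A^i$. Round the parameters toward zero to multiples of $2^{-p}$. Evaluate the affine maps exactly, and evaluate each activation to a multiple of $2^{-p}$ with error at most $2^{-p}$. The largest error $e_i$ in layer $i$ satisfies
$$e_0=0,\qquad e_i\le NBe_{i-1}+(NA^{i-1}+2)2^{-p}.$$
Thus $e_i\le A^i2^{-p}\le\eta$, and all numbers have $O(p)$ digits. Output the point of $\Gamma$ nearest to the result.

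The program lists $b$ and $p$ in unary, followed by the rounded parameters, with delimiters between neurons and layers. Its length is $O(Np)$. For each neuron, the machine scans the stored values of the preceding layer and rewinds, which costs $O(p)$ steps per weight. Each multiplication [20] and each activation costs $p\log^{O(1)}p$ steps. ∎

## B Proofs of the Main Results

### B.1 Reducing the dimension

We first compress distributions, and then use boosting to compress functions. For $\mathcal A\subset2^\Omega$ and $p\in\mathbb R^\Omega$, write $p(A)=\sum_{\omega\in A}p(\omega)$ and $\|p\|_{\mathcal A}=\max_{A\in\mathcal A}|p(A)|$.

**Lemma 4.** *Let $|\Omega|=n\ge3$, $v\ge1$ and $0<\alpha<1$. Let $\mathcal A\subset2^\Omega$ be nonempty, with VC dimension at most $v$. For some $k=O(\alpha^{-6}v\log^3n)$, there are continuous maps $E:\Delta(\Omega)\to\mathbb R^k$ and $R:\mathbb R^k\to\mathbb R^\Omega$ with $\|R(E(p))-p\|_{\mathcal A}\le\alpha$ for all $p\in\Delta(\Omega)$.*

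*Proof.* Let $H$ be Shannon entropy in nats, and put $\gamma=\alpha/(2\ln n)$. Let $p^*$ minimize
$$F_p(q)=\|q-p\|_{\mathcal A}-\gamma H(q)$$
over $\Delta(\Omega)$. Comparing with $q=p$ gives $\|p^*-p\|_{\mathcal A}\le\alpha/2$. Put $\psi(p)=\sqrt{p^*}$, taken coordinatewise. This is a Euclidean unit vector.

The inequality $-\ln z\ge1-z$ gives $\mathrm{KL}(q\|q')\ge\|\sqrt q-\sqrt{q'}\|_2^2$. Hence, with $\bar q=(q+q')/2$,
$$H(\bar q)-\frac{H(q)+H(q')}2=\frac{\mathrm{KL}(q\|\bar q)+\mathrm{KL}(q'\|\bar q)}2\ge\frac14\|\sqrt q-\sqrt{q'}\|_2^2.$$
Since $F_p(p^*)\le F_p((p^*+q)/2)$ and the seminorm is convex, it follows that
$$F_p(q)-F_p(p^*)\ge\frac\gamma2\|\sqrt q-\psi(p)\|_2^2.$$
In particular, $p^*$ is unique. Take $q=(p')^*$ and add the same inequality with $p$ and $p'$ exchanged. As $|F_p-F_{p'}|\le\|p-p'\|_{\mathcal A}$, we obtain
$$\gamma\|\psi(p)-\psi(p')\|_2^2\le2\|p-p'\|_{\mathcal A}.\tag{1}$$
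So $\psi$ is continuous.

Put $\rho=\alpha/18$, and apply the sampling theorem with $\zeta=\gamma\rho^2/2$. Then $s=O(\alpha^{-6}v\log^2n)$. Let $Z$ be the image under $\psi$ of the empirical distributions of $s$ points. We have $|Z|\le n^s$, and by (1) every $\psi(p)$ is within $\rho$ of $Z$.

By Johnson–Lindenstrauss, there is a 1-Lipschitz map $P:Z\to\mathbb R^k$, with $k=O(s\log n)$, that has a 2-Lipschitz inverse $P'$ on its image. Extend both maps by Kirszbraun's theorem. Since $P'\circ P$ is 2-Lipschitz and fixes $Z$,
$$\|P'(P(\psi(p)))-\psi(p)\|_2\le3\rho.$$
Let $E=P\circ\psi$, and let $R$ be the coordinatewise square of $P'$. By Cauchy–Schwarz,
$$\|R(E(p))-p^*\|_1\le3\rho(2+3\rho)\le\alpha/2.$$
The claim follows because $\|\cdot\|_{\mathcal A}\le\|\cdot\|_1$. ∎

**Lemma 5.** *Let $\mathcal F\subset[-1,1]^G$ be nonempty, with pseudo-dimension at most $v$, where $v\ge1$. Put $D(y)=\inf_{u\in\mathcal F}\|u-y\|_G$. There are an odd $J=O(\ell)$, a number $k=O(v\ell^4)$ and a continuous map $\Phi:[-1,1]^G\to\mathbb R^k$ with the following property. For each fiber of $\Phi$, there is a pointwise median $h$ of $J$ members of $\mathcal F$ such that every $y$ in that fiber satisfies*
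$$\|h-y\|_G\le D(y)+2\eta.$$

*Proof.* **Constraints.** Let $\Omega=G\times\{\pm1\}\times(\eta\mathbb Z\cap[-1,5])$ and $n=|\Omega|$. Then $\log n=O(\ell)$. A function $u$ *violates* $\omega=(x,s,\beta)$ if $su(x)>\beta$. Let $A_u$ be the set of constraints that $u$ violates, and let $\mathcal A=\{A_u:u\in\mathcal F\}$.

On the constraints with $s=1$, this family has VC dimension at most $v$. The same holds for $s=-1$: on any shattered set, take complements and perturb the thresholds to make the inequalities strict. Thus $\mathcal A$ has VC dimension at most $2v$.

Apply Lem. 4 with $\alpha=1/45$. On the open set of $z$ for which some $A\in\mathcal A$ has $R(z)(A)<2\alpha$, define a distribution $\nu_z$ on $\mathcal A$ and violation probabilities $e_z$ by
$$\nu_z(A)\propto\big(2\alpha-R(z)(A)\big)_+,\qquad e_z(\omega)=\nu_z\{A:\omega\in A\}.$$
Both are continuous in $z$.

**The map.** Given $y$, put
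$$w_1(x,s,\beta)=\operatorname{sat}\Big(\frac{\beta-sy(x)-D(y)}{\eta}\Big).$$
Since $sy(x)+D(y)\in[-1,3]$,
$$\text{for each }(x,s)\text{, some }\beta\le sy(x)+D(y)+2\eta\text{ has }w_1(x,s,\beta)=1.\tag{2}$$
In particular, $w_1\neq0$. The finitely many constraints in the support of $w_1$ all have $\beta-sy(x)>D(y)$. Therefore some $u\in\mathcal F$ violates none of them.

Let $p$ be any distribution on this support, and put $z=E(p)$. Then $R(z)(A_u)\le\alpha$, so $\nu_z$ is defined. Every $A$ in the support of $\nu_z$ has $p(A)<3\alpha$. Consequently,
$$\sum_\omega p(\omega)e_z(\omega)\le1/15.\tag{3}$$

Let $J$ be the least odd integer greater than $2\log_2n$. For $j=1,\dots,J$, define
$$z_j=E(w_j/\|w_j\|_1),\qquad w_{j+1}(\omega)=w_j(\omega)\big(1+15e_{z_j}(\omega)\big).$$
The support never changes, so every step is defined and continuous in $y$. Set $\Phi(y)=(z_1,\dots,z_J)$. Its dimension is $O(v\ell^4)$.

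**A common approximation.** Fix $z=(z_1,\dots,z_J)$ in the image of $\Phi$, and let
$$\Omega_z=\Big\{\omega:\prod_{j=1}^J\big(1+15e_{z_j}(\omega)\big)\le n2^J\Big\}.$$
This set depends only on $z$. For each $y$ in the fiber, (3) gives $\|w_{J+1}\|_1\le n2^J$. Hence $\Omega_z$ contains every constraint to which $y$ assigns $w_1=1$.

Draw $A_j\sim\nu_{z_j}$ independently, and choose $u_j\in\mathcal F$ with $A_{u_j}=A_j$. Let $X_\omega$ count the $u_j$ that violate $\omega$. For $\omega\in\Omega_z$, we have $\mathbb E\,16^{X_\omega}\le n2^J$. Markov's inequality gives
$$\Pr[X_\omega\ge J/2]\le n2^{-J}.$$
Since $n^22^{-J}<1$, some outcome has $X_\omega<J/2$ for all $\omega\in\Omega_z$. The median $h$ of these $u_j$ violates no constraint in $\Omega_z$. By (2), every $y$ in the fiber satisfies $sh(x)\le sy(x)+D(y)+2\eta$ for all $x$ and both signs $s$. ∎

### B.2 Dividing the inputs among programs

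**Lemma 6.** *Fix $M$, and let $t\ge bm_1$ and $k\ge1$. There is a ReLU network $g_0$ of width $O(1)$ and depth $O(k+t)$, with fixed weight matrices and with biases that are continuous functions of*
$$(y,\lambda,c)\in[-1,1]^G\times\Delta_k\times[0,1]^{k+1},$$
*with the following property. Suppose that, whenever $\lambda_i>0$, we have $c_i=\langle\pi\rangle$ for a $t$-program $\pi$ of a function $h$ with $\|h-y\|_G\le\epsilon$. Then*
$$|g_0(a,\langle x\rangle)-y(x)|\le\epsilon$$
*for every $x\in G$, where $a$ is the address of $x$.*

*Proof.* Write $x_a$ for the point with address $a$. Let $\bar y:\mathbb R\to[-1,1]$ equal $y(x_a)$ on $[a-1/3,a+1/3]$, be linear between consecutive such intervals, and be constant beyond the first and last. Put
$$\tau_i=-1+(|G|+1)\sum_{j<i}\lambda_j,\qquad o_i=\bar y(\tau_i)\qquad(0\le i\le k+1).$$
These numbers are continuous in $(y,\lambda)$, and $-1=\tau_0\le\dots\le\tau_{k+1}=|G|$.

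The network first computes, adding one term at a time,
$$c^*=\sum_{i=0}^k\big(\min\{c_i,\ 6(a-\tau_i),\ 6(\tau_{i+1}-a)\}\big)_+.$$
It then computes $o=\operatorname{Run}(c^*,\langle x\rangle)\in[-1,1]$. Finally, for $i=1,\dots,k$, it performs the correction
$$o\leftarrow\min\{o_i+\rho_i,\ \max\{o_i-\rho_i,\ o\}\},\qquad\text{where }\rho_i=12\big(|a-\tau_i|-\tfrac16\big)_+.$$
The width is $O(1)$ and the depth is $O(k+t)$. The numbers $c_i,\tau_i,o_i$ enter only additively, and hence only through biases.

We claim that each correction keeps $o$ in $[-1,1]$ and does not increase $|o-y(x)|$. If $|a-\tau_i|\ge1/3$, then $\rho_i\ge2$ and $o$ is unchanged. Otherwise $o_i=y(x)$, and $o$ moves toward $y(x)$ without passing it. This proves the claim. There are now two cases.

**Case 1:** $|a-\tau_i|\le1/6$ for some $i$. Then $1\le i\le k$, $\rho_i=0$ and $o_i=y(x)$. Correction $i$ makes the error zero, whatever $\operatorname{Run}$ returned.

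**Case 2:** $|a-\tau_i|>1/6$ for all $i$. There is a unique $i$ with $\tau_i<a<\tau_{i+1}$, and it has $\lambda_i>0$. The $i$-th term of $c^*$ equals $c_i$, and the other terms vanish. By Lem. 2, the error is at most $\epsilon$ before the corrections, and hence also after them. ∎

### B.3 Proofs of Thms. 2 and 1

*Proof of Thm. 2.* **Inputs on the grid.** Since $|\mathcal P_t|<2^{t+1}$, the pseudo-dimension of $\mathcal P_t$ is at most $t$. Apply Lem. 5 to it, obtaining $D$, $\Phi$, $J=O(\ell)$ and $k=O(t\ell^4)$.

Let $M'$ be the machine that reads a list of programs for $M$, runs each of them on $x$, and outputs the median. Every median $h$ of $J$ members of $\mathcal P_t$ has a $t'$-program $\pi_h$ for $M'$, where
$$t\le t'=O(Jt+J^2b)=O(t\ell^2).$$
The sets
$$V_h=\{y\in\mathbb Y:\|h-y\|_G<D(y)+3\eta\}$$
are open, and each fiber of $y\mapsto\Phi(y|_G)$ lies in one of them. Apply Lem. 1 with the labels $\langle\pi_h\rangle\in[0,1]$. Insert the resulting $\lambda(y)$ and $c(y)$ into Lem. 6, applied to $M'$ and $t'$. This gives a network $g_0$ of constant width and depth $O(t\ell^4)$. Its biases are continuous in $y$, and its error on $G$ is at most $D(y)+3\eta$.

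**Arbitrary inputs.** Put $\kappa=1/(2m_1+1)$. We use parallel branches $s=0,\dots,2m_1$. For each coordinate $j$ in turn, branch $s$ sets
$$\xi=\min\{(x_j+1)/\eta+s\kappa,\ 2^b-1\}$$
and performs, for $i=b-1,\dots,0$,
$$\beta_i=\operatorname{sat}\big(1+(\xi-2^i)/\kappa\big),\qquad\xi\leftarrow\xi-2^i\beta_i.$$
If the fractional part of the initial $\xi$ is at most $1-\kappa$, then the $\beta_i$ are exactly the binary digits of its integer part. Call the branch *good* at $x$ if this holds for all $j$. A good branch finds the digits of a point $x'\in G$ with $\|x'-x\|_\infty\le\eta$.

The address of $x'$ and the number $\langle x'\rangle$ are affine in the digits. Each branch accumulates these two quantities and applies $g_0$ to them. Since $y$ is 1-Lipschitz, a good branch outputs a number within $D(y)+4\eta$ of $y(x)$.

The shifts are spaced by $\kappa$ modulo one, so each coordinate spoils at most one branch. At least $m_1+1$ of the $2m_1+1$ branches are therefore good. Hence the median of all the outputs is within $D(y)+4\eta$ of $y(x)$.

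Each branch has constant width, and the branches share one carried copy of $x$. The median is computed by odd–even transposition sort, with width and depth $O(m_1)$. The total width is $O(m_1)$ and the total depth is $O(t\ell^4)$. ∎

*Proof of Thm. 1.* Take $M$ and $t$ from Lem. 3. We may assume $t\ge Np\ge bm_1$. Clipping to $[-1,1]$ does not increase the distance to $y\in\mathbb Y$, so
$$\min_{u\in\mathcal P_t}\|u-y\|_G\le\operatorname{dist}(y,\mathcal U)+2\eta.$$
Thm. 2 gives error at most $\operatorname{dist}(y,\mathcal U)+6\eta$, with $N_g=O(m_1^2t\ell^4)$. The claim follows from $6\eta\le\delta$, $p=O(L\log(NB/\delta))$ and $L\le N$. ∎

### B.4 Proof of Thm. 3

By uniform continuity of $y$, the map $I\mapsto y_I$ is continuous into $\mathbb Y$. Hence $I\mapsto S(y_I)$ is continuous and has compact image. The function $g(x;\theta)$ is uniformly continuous for $x\in\mathcal X$ and $\theta$ in a compact neighborhood of this image. By universal approximation [15], ReLU networks approximate $I\mapsto S(y_I)$ uniformly to any accuracy. For a sufficiently accurate $f$, we have $\|g(\cdot;f(I))-g(\cdot;S(y_I))\|_\infty\le\delta$ for all $I$. Now apply Thm. 1. ∎

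### B.5 Proof of Thm. 4

**The target.** Put $q=\lceil\log_2K\rceil+2$. For a small absolute constant $c_0>0$, let
$$P=\lfloor c_0N\rfloor,\qquad Q=\lfloor c_0L/q\rfloor,\qquad m_2=PQ.$$
Let $\phi(\xi)=(1-|4\xi-2|)_+$. Fix a smooth function $\tilde\phi:\mathbb R\to[0,1]$, supported in $[1/4,3/4]$, with $\tilde\phi(1/2)=1$ and $\|\tilde\phi-\phi\|_\infty\le2^{-q}$. Index the coordinates of $I$ from $0$, write $\xi=m_2(x_1+1)/2$, and define
$$y(x,I)=\alpha\sum_{j=0}^{m_2-1}\frac{1+I_j}2\,\tilde\phi(\xi-j).$$
The only derivatives that can be nonzero have the form $\partial_{x_1}^iy$ or $\partial_{x_1}^i\partial_{I_j}y$. Therefore $y\in\mathcal W_{r,m_1+m_2}$ for $\alpha=c_1m_2^{-r-1}$, where $c_1\in(0,1)$ depends only on $r$ and $K$. Put $\epsilon=2^{1-q}\alpha$. For large $C$, we have $m_2\ge NL/C$ and $\epsilon\ge N^{-C}$.

**Separate fits.** Fix $I$. Choose $q$-digit binary fractions $a_j\in[0,1)$ within $2^{-q}$ of $(1+I_j)/2$. The bumps have disjoint supports, so $u=\alpha\sum_ja_j\phi(\xi-j)$ is within $\epsilon$ of $y_I$. We build a network that computes $u$.

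One neuron computes $\xi$. A layer of $O(P)$ neurons then supplies three continuous piecewise linear functions $c,\zeta,\mu$ of $\xi$. For $i=0,\dots,P-1$, let $T_i=[iQ+1/8,(i+1)Q-1/8]$. We require that:

- $c(\xi)=\langle\pi^{(i)}\rangle$ on $T_i$, where $\pi^{(i)}$ lists the digits of $a_{iQ},\dots,a_{iQ+Q-1}$;
- $\zeta(\xi)=\xi-iQ$ on $T_i$;
- $\mu=1$ on each interval $[iQ+1/4,(i+1)Q-1/4]$, and $\mu=0$ outside $\bigcup_iT_i$.

All three are interpolated linearly in the gaps.

Next, $O(qQ)$ layers of constant width pop the digits of $c(\xi)$, as in Lem. 2. On reading digit $s\in\{1,\dots,q\}$ of number $j\in\{0,\dots,Q-1\}$, with value $\beta$, they add
$$\alpha2^{-s}\big(\min\{\beta,\ \phi(\zeta-j),\ \mu\}\big)_+$$
to the output. On $T_i$ the digits are exact, and $\mu=1$ wherever a bump is nonzero, so the output is $u$. Outside $\bigcup_iT_i$, both the output and $u$ vanish.

The network has depth $O(qQ)$, size $O(m_1+P+qQ)$ and parameters of magnitude $O(m_2)$. For small $c_0$ and large $C$, it belongs to $\mathcal U_{\mathrm{ReLU}}(N,L,N^2)$.

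**Hypernetworks.** If $N_g<m_2$, then Borsuk–Ulam gives a task $I$ with $\|I\|_\infty=1$ and $f(I)=f(-I)$. On the other hand, $\|y_I-y_{-I}\|_\infty=\alpha$. One of these two tasks therefore has error at least $\alpha/2\ge K\epsilon$. ∎

### B.6 Proof of Thm. 5

Restrict the members of $\mathcal U$ to $G$ and clip them to $[-1,1]$. This increases neither the pseudo-dimension nor the distance to any $y\in\mathbb Y$. Apply Lem. 5 to the resulting class, and write $d(y)=\operatorname{dist}(y,\mathcal U)$.

Every point of $\mathcal X$ is within $\eta$ of $G$. Hence any $y,y'\in\mathbb Y$ in the same fiber of $y\mapsto\Phi(y|_G)$ satisfy
$$\|y-y'\|_\infty\le d(y)+d(y')+6\eta.$$
Each fiber is compact. Choose $y'$ minimizing $d$ on it, and choose $\theta$ with $\|u(\cdot;\theta)-y'\|_\infty<d(y')+\eta$. The whole fiber then lies in the open set
$$V_\theta=\{y\in\mathbb Y:\|u(\cdot;\theta)-y\|_\infty<3d(y)+7\eta\}.$$
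Apply Lem. 1 with the labels $\theta\in\Theta$, and call the resulting maps $\lambda$ and $\theta_0,\dots,\theta_k$. Every function $u(\cdot;\theta_i(y))$ with $\lambda_i(y)>0$ is within $3d(y)+7\eta$ of $y$, and so is their convex combination. Since $7\eta\le\delta$, the proof is complete. ∎
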